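# Bounded-shape partitions for Schur convex sum objectives without sign restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $n$ real numbers are to be split into $p$ parts, each with a lower and an upper bound on its size, so as to maximize a Schur convex function of the part sums. For numbers of one sign and $p\ge4$, Chang, Chen, Guo, Hwang and Rothblum showed that $2^{p-1}$ candidate partitions suffice for all such functions. We remove the sign restriction. For $n\ge p$, a list of $O(n4^p/p^2)$ partitions always suffices, and this order is best possible whenever $p\ge4$ and $n\ge4p^2$.

The proof rests on a count of the nonmajorized shape-types. We show that their maximum number is $\binom{p-1}{\lfloor (p-1)/2\rfloor}$, as Chang et al. conjectured, and we determine the maximum up to absolute constants for every nesting depth of the size ranges. We also enumerate these types without repetition and with delay $O(p^2)$.

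**Keywords** Optimal partition · Bounded-shape partition · Schur convex function · Majorization · Antichain

## 1. Introduction

Fix positive integers $n$ and $p$, real numbers $\theta_1\ge\cdots\ge\theta_n$, and nonnegative integer $p$-vectors $L\le U$ with $\sum_iL_i\le n\le\sum_iU_i$. A *shape* is an integer vector $x$ such that

$$L_i\le x_i\le U_i\quad(i=1,\dots,p),\qquad \sum_{i=1}^p x_i=n. \tag{1.1}$$

We consider the partitions $\pi=(\pi_1,\dots,\pi_p)$ of $\{1,\dots,n\}$ for which $(|\pi_1|,\dots,|\pi_p|)$ is a shape. The *sum vector* of $\pi$ is

$$\theta^\pi=\Big(\sum_{j\in\pi_1}\theta_j,\dots,\sum_{j\in\pi_p}\theta_j\Big).$$

A vector $x$ *majorizes* a vector $y$ with the same total if, for each $k$, the $k$ largest entries of $x$ add up to at least as much as those of $y$. The *type* of a vector is the multiset of its entries, and vectors of the same type are *equivalent*. A member of a set of vectors is *nonmajorized* if every member that majorizes it is equivalent to it. A function $f$ is *Schur convex* if it is nondecreasing with respect to majorization. The problem is to maximize $f(\theta^\pi)$ for such an $f$.

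Let $N$ be the number of types of nonmajorized shapes, and $M$ the number of types of nonmajorized sum vectors. Then $M$ is the least size of a list of partitions that contains an optimum for every Schur convex $f$. One partition per type clearly suffices. No type $v$ can be omitted, because the indicator function of the vectors that majorize $v$ is Schur convex.

Bounded-shape problems were introduced by Barnes et al. (1992), who studied them through partition polytopes. Hwang and Rothblum (2005) showed that $N=1$ if the parts can be numbered so that both $L$ and $U$ are nondecreasing. Chang et al. (2006) treated general bounds. They showed that $M\le N$ when the $\theta_j$ are all nonnegative or all nonpositive; equality holds when every $\theta_j$ is 1. Their Corollary 3.4 gives $N\le2^{p-1}$ for $p\ge4$. Their Theorem 4.6 gives an enumeration of the nonmajorized shape-types, possibly with repetitions, in time $O(2^p+p2^{p-5}\log p)$. With the notation

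$$b(k)=\binom{k}{\lfloor k/2\rfloor},$$

they conjectured that $N\le b(p-1)$. Their Corollary 3.2, combined with the forbidden-subposet theorem of Carroll and Katona (2008), yields $N\le(1+O(1/p))\,b(p)$, about twice the conjectured value.

When both signs occur, the reduction to nonmajorized shapes fails. In fact, $M$ is not bounded in terms of $p$ alone (Example 5.1). Our main result is that, for all real $\theta_j$,

$$M\le(1168\,n+3p)\,\frac{4^p}{p^2}. \tag{1.2}$$

For all $p\ge4$ and $n\ge4p^2$, this bound is attained up to an absolute constant factor. We do not determine the best constant.

To obtain the right order in (1.2), we first need the right order of $N$. We prove the conjecture of Chang et al., and also a bound that is sensitive to the structure of the size ranges. Say that part $k$ *encloses* part $i$ if $L_k<L_i$ and $U_i<U_k$. The *depth* $d$ is the largest number of parts in a chain of enclosures. Let $\Pi(p,d)$ be the maximum of $\prod_{c=1}^d(k_c+1)$ over nonnegative integers $k_c$ with sum $p-1$. We show that the largest $N$ for $p$ parts and depth $d$ is

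$$\Theta\big(\sqrt d\;\Pi(p,d)/p\big), \tag{1.3}$$

uniformly for $1\le d\le p$. For fixed $d$ this has order $p^{d-1}$, and $d=1$ is the condition of Hwang and Rothblum.

Section 2 collects properties of nonmajorized shapes. Section 3 proves the conjecture and (1.3). Section 4 lists the nonmajorized shape-types with delay $O(p^2)$. Section 5 proves (1.2) and the matching lower bound.

## 2. Properties of nonmajorized shapes

Recall from Marshall and Olkin (1979) that, for vectors with equal totals, $x$ majorizes $y$ if and only if

$$\sum_i(\lambda-x_i)_+\ge\sum_i(\lambda-y_i)_+\quad\text{for all real }\lambda. \tag{2.1}$$

Hence adjoining or deleting a common entry does not affect majorization. In particular, the restriction of a nonmajorized shape to a set of parts is nonmajorized for those parts and their total. Negating both vectors also preserves majorization, so upper and lower bounds play symmetric roles.

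It is convenient to allow real data $(L,U,n)$, called an *instance*, and real shapes in (1.1). Every real shape is majorized by a nonmajorized one: maximize $\sum_i y_i^2$ over the compact set of shapes $y$ that majorize it. Part $i$ is *lower*, *middle* or *upper* in $x$ if $x_i=L_i$, $L_i<x_i<U_i$ or $x_i=U_i$, respectively.

The first lemma is the real version of Lemma 2.4 of Chang et al. (2006).

**Lemma 2.1.** *Let $x$ be nonmajorized, and let $i\ne k$ satisfy $x_i<U_i$ and $x_k>L_k$. Then*

$$U_i\le x_k\quad\text{or}\quad x_i\le L_k.$$

*In particular $x_i<x_k$, and $x$ has at most one middle part.*

**Proof:** Otherwise move $\delta=\min\{U_i-x_i,\,x_k-L_k\}$ from part $k$ to part $i$. As $x_i+\delta>\max\{x_i,x_k\}$, the new shape majorizes $x$ and is not equivalent to it. This is a contradiction. Either alternative gives $x_i<x_k$, and two middle parts would give this inequality in both directions. □

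For integer data, a nonmajorized real shape is therefore integral. It follows that the real and integer problems have the same nonmajorized shapes.

**Lemma 2.2.** *Let $\alpha=\max_iU_i$, and let part $a$ have the largest lower bound among the parts with upper bound $\alpha$. The nonmajorized types containing $\alpha$ are exactly those obtained by adjoining $\alpha$ to a nonmajorized type for the other parts with total $n-\alpha$. The symmetric statement holds for $\min_iL_i$ and a part with the smallest upper bound among those attaining this minimum.*

**Proof:** If a shape has $x_i=\alpha$, then $U_i=\alpha$ and $L_i\le L_a$, so $x_i$ and $x_a$ may be exchanged. Every type containing $\alpha$ thus has a representative with $x_a=\alpha$. Any shape that majorizes it also contains $\alpha$. Now cancel this common entry. □

Call an instance *generic* if the $2p+1$ numbers $L_i,U_i,n$ are linearly independent over the rationals.

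**Lemma 2.3.** *For every instance there is a generic instance with the same enclosure relation and at least as many nonmajorized shape-types.*

**Proof:** Number the parts in lexicographic order of $(L_i,U_i)$. For small $\varepsilon>0$, add $i\varepsilon$ to both bounds of part $i$, and add $\varepsilon\sum_i i$ to $n$. Then move each bound outwards by less than $\varepsilon/2$ to make the instance generic. Existing enclosures persist. If $i<k$ and $i$ did not enclose $k$, then $L_i\le L_k$ and $U_i\le U_k$, and both inequalities have become strict. So no enclosure is created.

Let $x^1,\dots,x^N$ represent the original nonmajorized types. In the new instance, choose a nonmajorized $y^h(\varepsilon)$ that majorizes the shape $x^h+\varepsilon(1,\dots,p)$. Along a sequence $\varepsilon\to0$, each $y^h(\varepsilon)$ converges to an original shape that majorizes $x^h$, and hence is equivalent to $x^h$. So the $y^h(\varepsilon)$ are eventually pairwise inequivalent. □

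For the rest of this section, the instance is generic. A nonmajorized shape $x$ then has exactly one middle part $j(x)$, whose value we denote by $t(x)$. This value is $n$ minus one bound of each other part. By linear independence, it differs from all bounds and it determines $x$.

Write $i\prec k$ if $L_i<L_k$ and $U_i<U_k$. Any two distinct parts are related either by $\prec$ or by enclosure.

**Lemma 2.4.** *Let $x$ be nonmajorized, with $j=j(x)$ and $t=t(x)$.*

*(a) If $i\prec k$ and $i$ is not lower, then $k$ is upper.*

*(b) If $i$ is lower and $L_i>L_j$, then $U_i<t$. If $i$ is upper and $U_i<U_j$, then $L_i>t$.*

**Proof:** If $k$ were not upper in (a), Lemma 2.1 would give $U_k\le x_i$ or $x_k\le L_i$. Both contradict $i\prec k$. Part (b) is Lemma 2.1 for the pairs $(i,j)$ and $(j,i)$. □

Thus a part enclosed by $j$ is either lower with its whole range below $t$, or upper with its whole range above $t$.

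Given distinct shapes $x$ and $y$, put $D^+=\{i:y_i>x_i\}$ and $D^-=\{i:y_i<x_i\}$. Let $S_i$ be the closed segment with ends $x_i$ and $y_i$. As the totals agree, the lengths of these segments satisfy

$$\sum_{i\in D^+}|S_i|=\sum_{k\in D^-}|S_k|>0. \tag{2.2}$$

**Lemma 2.5.** *Let $x\ne y$ be nonmajorized, $i\in D^+$ and $k\in D^-$. Then one of $S_i,S_k$ lies in the interior of the other.*

**Proof:** By genericity, $S_i=[x_i,y_i]$ and $S_k=[y_k,x_k]$ have four distinct ends. If $y_i>x_k$, then $U_i>x_k$, and Lemma 2.1 for $x$ gives $x_i\le L_k\le y_k$. If $y_i<x_k$, then $U_k>y_i$, and Lemma 2.1 for $y$ gives $y_k\le L_i\le x_i$. □

## 3. Counting the nonmajorized shape-types

Chang et al. (2006) label a shape by its set of upper parts, and these sets need not form an antichain. We obtain antichains by grouping the shapes and rounding the middle part up or down. The instance is generic in the next two lemmas.

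Call a part *minimal* if it encloses no part. The minimal parts are totally ordered by $\prec$. A minimal part $m$ is a *pivot* of a nonmajorized shape $x$ if $j(x)$ equals or encloses $m$, every $k\prec m$ is lower, and every $k\succ m$ is upper.

**Lemma 3.1.** *Every nonmajorized shape has a pivot.*

**Proof:** Let $j$ be the middle part and $t$ its value. If $j$ is minimal, it is a pivot by Lemma 2.4(a). Otherwise $j$ encloses some minimal parts, and by symmetry we may assume that one of them is lower. Let $m$ be the $\prec$-greatest lower minimal part enclosed by $j$. Every $k\prec m$ is lower by Lemma 2.4(a).

Suppose that some $k\succ m$ is not upper. As $k\ne j$, it is lower. Since $L_k>L_m>L_j$, Lemma 2.4(b) gives $U_k<t$, so $j$ encloses $k$. Take a minimal part $m'$ equal to or enclosed by $k$. Then $j$ encloses $m'$ and $U_{m'}<t$, so $m'$ is lower. Also $L_{m'}>L_m$, so $m'\succ m$. This contradicts the choice of $m$. □

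Let $E(m)$ be the set of parts enclosing $m$. If $m$ is a pivot of $x$, let $A_m(x)$ consist of the upper parts in $E(m)$, together with $j(x)$ if $m$ is lower. Note that $A_m(x)\subseteq E(m)$.

**Lemma 3.2.** *If distinct nonmajorized shapes $x$ and $y$ have a common pivot $m$, then $A_m(x)\not\subseteq A_m(y)$.*

**Proof:** Suppose that $A_m(x)\subseteq A_m(y)$. The shapes agree outside $E(m)\cup\{m\}$. A part $k\in D^-\cap E(m)$ is not lower in $x$ and not upper in $y$. If $k\notin A_m(x)$, then $k=j(x)$ and $m$ is upper in $x$. If $k\in A_m(x)$, then $k\in A_m(y)$, so $k=j(y)$ and $m$ is lower in $y$. By Lemma 2.4(b), each $k\in D^-$ is therefore of one of three kinds:

(i) $k=j(x)$ and $S_k=[y_k,t(x)]$, with $t(x)<L_m$;

(ii) $k=m$ and $S_k\subseteq[L_m,U_m]$;

(iii) $k=j(y)$ and $S_k=[t(y),x_k]$, with $t(y)>U_m$.

In particular, the segments $S_k$ with $k\in D^-$ are pairwise disjoint.

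Fix $i\in D^+$. Its range contains $[L_m,U_m]$. Suppose that $S_i$ lies in the interior of some $S_k$ with $k\in D^-$.

In case (i), $i$ is lower in $x$ and $L_i>y_k\ge L_k$. Lemma 2.4(b) gives $U_i<t(x)<L_m$, which is impossible. In case (iii), $i$ is upper in $y$ and $U_i<x_k\le U_k$. This gives $L_i>t(y)>U_m$, which is also impossible. In case (ii), $i$ encloses $m$ and $L_m<x_i<U_m$. Then $i=j(x)$ and $t(x)$ lies in the range of $m$, contrary to Lemma 2.4(b).

By Lemma 2.5, the interior of $S_i$ must then contain all the disjoint segments $S_k$ with $k\in D^-$. This contradicts (2.2). □

Recall the theorem of Sperner (1928): an antichain of subsets of a $k$-set has at most $b(k)$ members.

**Theorem 3.3.** *Every instance satisfies*

$$N\le\sum_{m\text{ minimal}}b(|E(m)|)\qquad\text{and}\qquad N\le b(p-1).$$

**Proof:** By Lemma 2.3 we may assume genericity. The first inequality follows from Lemmas 3.1 and 3.2 and Sperner's theorem.

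For the second, let $q$ be the number of minimal parts, so that $|E(m)|\le p-q$. The ratio $b(k+1)/b(k)$ is 2 for odd $k$ and at least $3/2$ for even $k\ge2$. Consequently

$$b(k)+b(k+1)\le b(k+2)\quad(k\ge0),\qquad q\,b(k)\le b(k+q-1)\quad(k\ge1,\ q\ge3).$$

These inequalities settle the case $3\le q<p$. They also settle the case $q=2<p$ when some minimal $m$ has $|E(m)|\le p-3$. The case $q=1$ is immediate.

If $q=p$, then $\prec$ orders all the parts. By Lemma 2.4(a), a nonmajorized shape has its lower parts first in this order, then its middle part, then its upper parts. Two such shapes are comparable coordinatewise and have the same total, so $N=1$.

It remains to treat two minimal parts $u\prec v$ that are both enclosed by every other part. Let $E$ be the set of the other parts. If $v$ is not upper in $x$, then $u$ is lower and $v$ is a pivot; label $x$ by $A_v(x)$. If $v$ is upper in $y$, then $u$ is a pivot; label $y$ by $A_u(y)\cup\{v\}$. All labels are subsets of the $(p-1)$-set $E\cup\{v\}$. It suffices to show that no shape's label is contained in the label of another. By Lemma 3.2, we need only exclude $A_v(x)\subseteq A_u(y)$ for $x$ of the first kind and $y$ of the second.

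Assume this inclusion. Neither $u$ nor $v$ is in $D^-$. Every $k\in D^-$ belongs to $A_v(x)$, because it is either upper in $x$ or middle in $x$, and in the latter case $v$ is lower. So $k\in A_u(y)$. As $k$ is not upper in $y$, we have $k=j(y)$, and $u$ is lower in $y$. Hence $D^-=\{k\}$ and $U_u<t(y)$.

By (2.2) and Lemma 2.5, every $S_i$ with $i\in D^+$ lies in the interior of $S_k$, and so $|D^+|\ge2$. Each such $i$ is upper in $y$ and has $U_i<U_k$. Lemma 2.4(b) gives $L_i>t(y)>U_u$. Only $i=v$ can satisfy this, a contradiction. □

The following construction extends Example 3.2 of Chang et al. (2006).

*Example 3.1.* Take integers $k_1,\dots,k_{d-1}\ge1$ and $k_d\ge0$ with sum $p-1$, and put $H=2d(p+1)$. For each $c$, form a group of $k_c$ parts with range $[c,H-c]$. Add one extra part with range $[d,H-d]$. The depth is $d$. Let $n=\sum_iL_i+hH$ for an integer $0\le h\le p-1$.

Choose integers $0\le a_c\le k_c$ with sum $h$. Make $a_c$ parts of group $c$ upper and its other parts lower. The extra part then has size $d+2\sum_c c\,a_c$, which lies in its range. Deleting the grouped parts one at a time, in increasing order of $c$, shows by Lemma 2.2 that this shape is nonmajorized. For $c<d$, the multiplicity of $H-c$ is $a_c$, so different choices give different types.

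With $d=p$ and $h=\lfloor(p-1)/2\rfloor$ we obtain $b(p-1)$ types. Thus the second bound of Theorem 3.3 is attained for every $p$.

For general depth we use two classical facts about the product of chains $\prod_c\{0,\dots,k_c\}$, where the $k_c$ are not all zero. Some level $\{a:\sum_ca_c=h\}$ is a largest antichain (de Bruijn et al. 1951). The size of such a level lies between two positive absolute constants times

$$\frac{\prod_c(k_c+1)}{\sqrt{\sum_ck_c^2}} \tag{3.1}$$

(Anderson 1987, Chapter 4).

**Theorem 3.4.** *For $1\le d\le p$, the maximum of $N$ over integer instances with $p$ parts and depth $d$ lies between two positive absolute constants times $\sqrt d\,\Pi(p,d)/p$.*

**Proof:** For $d=1$ we have seen that $N=1$, while $\Pi(p,1)=p$. Let $d\ge2$.

For the lower bound, use Example 3.1 with the $k_c$ as equal as possible, $k_d$ being the smallest. Then $\prod_c(k_c+1)=\Pi(p,d)$ and $k_c\le2p/d$. Choose $h$ to give a largest level and apply (3.1).

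For the upper bound, assume genericity. The *height* of a part is the number of enclosures in a longest chain descending from it. Let there be $q$ parts of height 0 and $k_c\ge1$ parts of height $c$, for $1\le c<d$. Parts of equal height are totally ordered by $\prec$.

Fix a minimal part $m$ and a shape $x$ with pivot $m$. By Lemma 2.4(a), $A_m(x)$ meets the height-$c$ parts of $E(m)$ in a final segment. So $A_m(x)$ is determined by the sizes of these segments. By Lemma 3.2, the vectors of sizes are distinct and form an antichain in $\prod_{c<d}\{0,\dots,k_c\}$. Put $R=\prod_{c<d}(k_c+1)$. Since $\sum_{c<d}k_c^2\ge(p-q)^2/d$, summing (3.1) over $m$ gives

$$N=O\Big(\sqrt d\,\frac{qR}{p-q}\Big).$$

Taking $k_d=q-1$ shows that $qR\le\Pi(p,d)$, which finishes the proof if $q\le p/2$. Otherwise put $R'=R/(k_1+1)$. Sharing $k_1+q-1$ evenly between the first and last coordinates shows that $\Pi(p,d)\ge q^2R'/4$. As $k_1+1\le2(p-q)$,

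$$\frac{qR}{p-q}\le2qR'\le\frac{8\,\Pi(p,d)}q\le\frac{16\,\Pi(p,d)}p.\qquad\square$$

## 4. Listing the nonmajorized shape-types

We return to integer data, where bounds may be tied. The idea of branching on an extreme bound, with a separate step for a part that encloses all others, comes from Algorithm 2 of Chang et al. (2006). We arrange the branches so that they are disjoint and every recursive call produces output.

Delete the parts with $L_i=U_i$, reducing the total accordingly. Number the remaining parts in lexicographic order of $(L_i,U_i)$. For a set $J$ of parts, write $L(J)=\sum_{i\in J}L_i$ and $U(J)=\sum_{i\in J}U_i$. Let $T(J,v)$ be the set of nonmajorized types on $J$ with total $v$, where $T(\emptyset,0)$ consists of the empty type. This set is nonempty exactly when $L(J)\le v\le U(J)$.

For nonempty $J$, let $a$ be the last part of $J$ with the largest upper bound. Put

$$B=\{i\in J:i<a\},\qquad K=\{i\in J:i>a\},\qquad v'=v-L(B).$$

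By the numbering, $a$ encloses every part of $K$.

**Lemma 4.1.** *The set $T(J,v)$ is the disjoint union of three families:*

*(a) the types in $T(J\setminus\{a\},v-U_a)$, with $U_a$ adjoined;*

*(b) the types in $T(K,v'-L_a)$, with the $L_i$, $i\in B\cup\{a\}$, adjoined;*

*(c) the types in $T(K\cup\{a\},v')$ containing neither $L_a$ nor $U_a$, with the $L_i$, $i\in B$, adjoined.*

**Proof:** By Lemma 2.2, family (a) consists of the types containing $U_a$.

Suppose that $B\ne\emptyset$, and let $i$ be its first part. If a nonmajorized $x$ avoids the value $U_a$, Lemma 2.1 gives $x_i=L_i$ or $x_a\le L_i$. Either way, $x$ contains the smallest lower bound $L_i$. By Lemma 2.2, the types avoiding $U_a$ are exactly those of $T(J\setminus\{i\},v-L_i)$ that avoid $U_a$, with $L_i$ adjoined.

Repeat this until $B$ is exhausted. On $K\cup\{a\}$, the types containing $L_a$ give family (b) by Lemma 2.2, and they all avoid $U_a$. The remaining types that avoid $U_a$ give family (c). □

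To describe family (c), call $t\in(L_a,U_a)$ *free* if it lies in no open range $(L_i,U_i)$ with $i\in K$. For free $t$, define $x(t)$ on $K\cup\{a\}$ by

$$x_a(t)=t,\qquad x_i(t)=\begin{cases}U_i&\text{if }L_i\ge t,\\ L_i&\text{if }U_i\le t\end{cases}\quad(i\in K).$$

Let $C(t)$ be the connected component of $t$ in $\{t\}\cup\bigcup_{i\in K}[L_i,U_i]$. Call it *tiled* if the ranges that it contains have pairwise disjoint interiors; a single point counts as tiled. A free $t$ is *admissible* if $x(t)$ has total $v'$, the component $C(t)$ is tiled, and $t$ is its left end.

**Lemma 4.2.** *The map from $t$ to the type of $x(t)$ is a bijection from the admissible values onto the types in $T(K\cup\{a\},v')$ that contain neither $L_a$ nor $U_a$.*

**Proof:** Let $x$ be nonmajorized, with $t=x_a\in(L_a,U_a)$. By Lemma 2.1, each $i\in K$ is either upper with $L_i\ge t$ or lower with $U_i\le t$. So $t$ is free and $x=x(t)$.

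If $t$ is an end of the range of some $i\in K$, then $x_i$ is the other end $t'$. Exchanging $x_a$ and $x_i$ gives an equivalent shape, which is nonmajorized and hence equals $x(t')$. As $x(t)$ and $x(t')$ agree on $K\setminus\{i\}$, no other range of $K$ meets $(L_i,U_i)$. Repeating this exchange in both directions shows that $C(t)$ is tiled. Its left end is admissible and gives the type of $x$. If $t$ is not an end of a range, then $C(t)=\{t\}$ and $t$ itself is admissible.

Conversely, let $t$ be admissible, with $C(t)=[t,t^*]$. The shapes $x(u)$ with free $u\in C(t)$ are all equivalent, since the entries lying in $C(t)$ are always the free points of $C(t)$, each taken once. Let $y$ be any nonmajorized shape that majorizes them. If $y_a>t^*$, choose $\lambda\in(t^*,y_a)$ so that no range of $K$ meets $(t^*,\lambda]$. Then

$$\sum_i(\lambda-y_i)_+\le\sum_{i\in K:\,U_i\le t^*}(\lambda-L_i)<\sum_i(\lambda-x_i(t^*))_+,$$

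contrary to (2.1). By symmetry, $y_a<t$ is impossible too. So $y_a\in C(t)$, and $y=x(y_a)$ is equivalent to $x(t)$. Hence $x(t)$ is nonmajorized. The argument also shows that every shape equivalent to $x(t)$ has its $a$th entry in $C(t)$, which proves injectivity. □

**Algorithm 1** (for listing $T(J,v)$). A call is made only when $L(J)\le v\le U(J)$. Each output includes the sizes fixed by earlier calls. If $J=\emptyset$, output those sizes and return. Otherwise compute $a,B,K,v'$ and do the following.

(a) Fix $x_a=U_a$ and call the algorithm on $(J\setminus\{a\},v-U_a)$.

(b) Fix $x_i=L_i$ for $i\in B\cup\{a\}$ and call it on $(K,v'-L_a)$.

(c) Fix $x_i=L_i$ for $i\in B$ and output $x(t)$ for each admissible $t$.

Running times below count arithmetic operations and comparisons.

**Theorem 4.3.** *Algorithm 1 outputs exactly one shape of each nonmajorized type, and nothing else. The time before the first output, between consecutive outputs, and after the last output is $O(p^2)$. The total time is $O(\min\{p^2N,\ 2^p+pN\})$, and hence $O(2^p\sqrt p)$.*

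**Proof:** Correctness follows from Lemmas 4.1 and 4.2. Since the lower bounds are sorted, one scan finds the components of $\bigcup_{i\in K}[L_i,U_i]$ and decides which are tiled. On each gap that they leave in $(L_a,U_a)$, taken together with the left end of the next component, the total of $x(t)$ is $t$ plus a constant. Each gap thus has at most one candidate, and running sums find all admissible values. A call therefore costs $O(|J|+1)$, apart from recursive calls and $O(p)$ per output.

The recursion has depth at most $p$, and no call returns before an output has been produced within it. Only $O(p)$ calls can therefore do work between consecutive outputs, before the first or after the last. This gives the delay bound.

At recursion depth $h$ there are at most $2^h$ calls, each with $|J|\le p-h$. Their total cost is $O\big(\sum_h2^h(p-h+1)\big)=O(2^p)$. Finally, $pN=O(2^p\sqrt p)$ by Theorem 3.3. □

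## 5. Partitioning numbers of arbitrary sign

Let $g(k)=\theta_1+\cdots+\theta_k$, and let $\nu$ be the number of positive $\theta_j$. Then $g$ is increasing on $\{0,\dots,\nu\}$ and nonincreasing on $\{\nu,\dots,n\}$.

An *arrangement* is an integer shape $x$ together with an ordering $\sigma$ of the parts. Its *cuts* are $k_h=x_{\sigma(1)}+\cdots+x_{\sigma(h)}$ for $0\le h\le p$, and its *profile* is $(g(k_1),\dots,g(k_{p-1}))$. It defines the partition that assigns $\{k_{h-1}+1,\dots,k_h\}$ to part $\sigma(h)$.

**Lemma 5.1.** *The number of coordinatewise maximal profiles is $M$. One arrangement for each maximal profile yields all types of nonmajorized sum vectors.*

**Proof:** For a partition $\pi$ and $1\le h<p$, let $\Lambda_h(\pi)$ be the sum of the $h$ largest entries of $\theta^\pi$. The vector $\Lambda(\pi)$ encodes the type of $\theta^\pi$, and majorization is the coordinatewise order on these vectors.

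Ordering the parts of $\pi$ by nonincreasing sums gives an arrangement with profile at least $\Lambda(\pi)$. Conversely, the partition defined by an arrangement has $\Lambda$ at least its profile. So the two finite sets of vectors have the same maximal elements, and the latter inequality is an equality for a maximal profile. □

*Example 5.1.* Let $p=3$, $n=4\ell$, $L_i=\ell$ and $U_i=n$. Let half of the $\theta_j$ be $1$ and half be $-1$, so that $g(k)=2\ell-|k-2\ell|$. As $k_2-k_1\ge\ell$, every profile has coordinate sum at most $3\ell$. For $0\le s\le\ell$, the sizes $(2\ell-s,\ell,\ell+s)$ give the profile $(2\ell-s,\ell+s)$. Hence $M\ge\ell+1$, although $N=1$.

To handle ties, call $k$ *better* than $k'$ if $(g(k),-|k-\nu|,k)$ is lexicographically larger than the corresponding triple for $k'$. In this linear order, a step towards $\nu$ is always a strict improvement. A vector of cuts is *efficient* if no other vector of cuts is at least as good in every coordinate. Every maximal profile comes from an efficient vector of cuts.

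**Lemma 5.2.** *Suppose that an arrangement has efficient cuts. If $k_r\le\nu$, its first $r$ sizes are nonincreasing and form a nonmajorized shape for those parts with total $k_r$. If $k_r\ge\nu$, its last $p-r$ sizes are nondecreasing and form a nonmajorized shape for those parts with total $n-k_r$.*

**Proof:** In the first case, replace the first $r$ sizes by a nonmajorized shape that majorizes them, and order these parts by nonincreasing size. Each of $k_1,\dots,k_{r-1}$ moves weakly to the right and remains at most $k_r\le\nu$. The other cuts are unchanged. By efficiency no cut moves, which proves the claim. The second case is the mirror image. □

We shall use the standard estimate $b(k)\le2^k/\sqrt{k+1}$. The arithmetic–geometric mean inequality also gives

$$\sum_{h=0}^m\binom mh\frac{2^m}{\sqrt{(h+1)(m-h+1)}}\le2^m\sum_{h=0}^m\binom mh\frac1{h+1}\le\frac{2\cdot4^m}{m+1}. \tag{5.1}$$

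**Theorem 5.3.** *For arbitrary real $\theta_1,\dots,\theta_n$,*

$$M\le(1168\,n+3p)\,\frac{4^p}{p^2}.$$

*From $L,U,n$ and $\nu$ alone, one can compute in time $O((n+p)4^p)$ a list of at most this many arrangements whose partitions include an optimum for every Schur convex function.*

**Proof:** We bound the number of efficient vectors of cuts. Number the parts so that $L_1\le\cdots\le L_p$. Then

$$L_z\le\frac n{p-z+1}\qquad(1\le z\le p). \tag{5.2}$$

By Theorem 3.3, any set of at most $h+1$ parts has at most $b(h)$ nonmajorized types with a given total.

*Case 1: some cut equals $\nu$.* Choose the set of parts before that cut. By Lemma 5.2, the cuts are determined by one nonmajorized type on each side. By (5.1), this case contributes at most

$$\sum_{h=0}^p\binom ph b(h)\,b(p-h)\le\frac{2\cdot4^p}p.$$

In the other cases $k_r<\nu<k_{r+1}$ for a unique $r$. Among the arrangements with the given cuts, choose one in which the *central part* $z=\sigma(r+1)$ has the least index.

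*Case 2: $x_z>L_z$.* Suppose that the part in some position $h\le r$ is not upper. Moving one unit from $z$ to that part increases $k_h,\dots,k_r$ by one and improves all of them. This contradicts efficiency. So every part before $z$ is upper, and likewise every part after $z$. By Lemma 5.2, the cuts are determined by $z$ and the set of parts before it. This case contributes at most $p2^{p-1}\le4^p/p$.

*Case 3: $x_z=L_z$.* We count the vectors in which $k_{r+1}$ is better than $k_r$, and double the bound to cover the mirror image. Every integer in $(k_r,k_{r+1}]$ is then better than $k_r$.

If the part immediately before $z$ had size $s<x_z$, exchanging its position with that of $z$ would replace $k_r$ by $k_{r+1}-s\in(k_r,k_{r+1}]$. No other cut would change, contrary to efficiency. By Lemma 5.2, all parts before $z$ therefore have size at least $L_z$.

It follows that no part $i<z$ placed before $z$ is lower. Such a part would have size $L_i\le L_z$, hence exactly $x_z$. Exchanging $i$ and $z$ would keep the cuts and reduce the central index. By Lemmas 5.2 and 2.1, all parts $i<z$ placed before $z$ are thus upper, with at most one exception.

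Fix $z$ and put $m=p-z$. There are at most $L_z$ choices for $k_r$, and this choice fixes the totals on both sides of $z$. Let $P_0\subseteq\{1,\dots,z-1\}$ and $P_1\subseteq\{z+1,\dots,p\}$ be the parts placed before $z$, and put $h=|P_1|$. There are at most $z$ ways to specify the exceptional part of $P_0$ or its absence. After the other parts of $P_0$ are fixed at their upper bounds, at most $h+1$ parts remain before $z$. They have at most $b(h)$ nonmajorized types. The number of nonmajorized types for the parts after $z$ is at most

$$b(z-1-|P_0|+m-h)\le\frac{2^{z-1-|P_0|}\,2^{m-h}}{\sqrt{m-h+1}}.$$

The factors $2^{z-1-|P_0|}$ add up to $3^{z-1}$ as $P_0$ varies, and (5.1) bounds the sum over $P_1$. Using (5.2) and $z(p-z+1)\ge p$, we find that Case 3 contributes at most

$$
\begin{aligned}
2\sum_{z=1}^pL_z\,z\,3^{z-1}\,\frac{2\cdot4^{p-z}}{p-z+1}
&\le n4^p\sum_{z=1}^p\frac{z\,(3/4)^{z-1}}{(p-z+1)^2}\\
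&\le\frac{n4^p}{p^2}\sum_{z\ge1}z^3(3/4)^{z-1}=1168\,\frac{n4^p}{p^2}.
\end{aligned}
$$

Adding the three cases and applying Lemma 5.1 proves the bound.

To construct the list, run through the choices counted above and discard the infeasible ones. Use Algorithm 1 for the types on each side, and sort the parts as in Lemma 5.2. The choices depend on the $\theta_j$ only through $\nu$. By Theorem 4.3, the time is $O(p^2)$ times the bound just proved. □

The base 4 reflects four possible roles for a part: it may be upper or lower, and it may lie on either side of $\nu$. The next construction realizes these roles independently.

**Theorem 5.4.** *For all $p\ge4$ and $n\ge4p^2$, there are positive integer bounds $L,U$ and numbers $\theta_j\in\{1,-1\}$ for which*

$$M\ge2^{-18}\,\frac{n4^p}{p^2}.$$

**Proof:** Let $\ell=\lfloor n/(4p)\rfloor$, so that $\ell\ge p$ and $\ell\ge n/(5p)$. For $1\le i<p$, put

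$$L_i=\ell+i,\qquad U_i=4\ell-i.$$

These ranges are strictly nested, and all contain $[2\ell,3\ell]$. Part $p$ will be specified below.

A *design* consists of a distribution of the parts $2,\dots,p-3$ among four sets $G_1,G_2,G_3,G_4$, an integer $s\in\{1,\dots,\ell\}$, and integers $u,v\in\{2\ell+1,\dots,3\ell\}$. There are $4^{p-4}\ell^3$ designs. For each, set

$$X=U(G_1)+u+L(G_2)+s,\qquad Y=(L_1-s)+L(G_3)+v+U(G_4).$$

For a uniformly random design, each of $X$ and $Y$ is a sum of $p-2$ independent variables with values in $[0,4\ell]$. Each therefore has variance at most $4\ell^2p$. By Chebyshev's inequality, at least half of the designs have both $X$ and $Y$ within $4\ell\sqrt p$ of their means. There are at most $81\ell^2p$ such integer pairs. Some pair $(X,Y)$ is thus shared by at least

$$\frac{4^{p-4}\,\ell}{162\,p}\ge2^{-18}\,\frac{n4^p}{p^2} \tag{5.3}$$

designs. Fix this pair and keep only these designs.

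Put $L_p=U_p=w=n-X-Y$. As $X+Y\le4\ell(p-1)$, we have $w\ge4\ell$. Let $\nu=w+X$ of the $\theta_j$ be $1$ and the rest be $-1$. Then $g(k)=\nu-|k-\nu|$.

For each design, order the parts as

$$p,\quad G_1^{\uparrow},\quad p-2,\quad G_2^{\downarrow},\quad 1,\quad G_3^{\uparrow},\quad p-1,\quad G_4^{\downarrow},$$

where the arrows indicate increasing or decreasing order of index. Make the parts of $G_1\cup G_4$ upper and those of $G_2\cup\{1\}\cup G_3$ lower. Give sizes $u$ and $v$ to parts $p-2$ and $p-1$. This is an arrangement. If part 1 is in position $r+1$, its cuts satisfy $k_r=\nu-s$ and $k_{r+1}=\nu+L_1-s$.

Consider any arrangement, with cuts $k'_h$, whose profile is at least as large. This means that $|k'_h-\nu|\le|k_h-\nu|$ for all $h$. In particular $k'_{r+1}-k'_r\le L_1$. Since part 1 alone has the smallest lower bound, it occupies position $r+1$, and both of these cuts are unchanged. It follows that

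$$k'_h\ge k_h\quad(h\le r),\qquad k'_h\le k_h\quad(h\ge r+1). \tag{5.4}$$

As $k'_1\ge w\ge4\ell$, part $p$ comes first and $k'_1=k_1$.

We show by induction on $i=2,\dots,p-3$ that part $i$ also keeps its position and both of its cuts. Let $h$ be its position in the design. By induction, position $h$ of the second arrangement holds one of the parts $i,\dots,p-1$. Among these, $i$ alone has the largest upper bound, and $i$ alone has the smallest lower bound.

If $i\in G_1\cup G_3$, the preceding part has already been treated, so $k'_{h-1}=k_{h-1}$. If $i\in G_2\cup G_4$, the following part has already been treated or $h=p$, so $k'_h=k_h$. By (5.4), the size $k'_h-k'_{h-1}$ is at least $U_i$ when $i\in G_1\cup G_4$, and at most $L_i$ when $i\in G_2\cup G_3$. Either way, position $h$ holds part $i$ with its original size. This completes the induction.

The two untreated positions are separated by part 1, so all cuts agree. The profile of the design is therefore maximal. Moreover, two designs with the same profile have the same cuts and the same positions for parts $1,\dots,p-3,p$. They then have the same sets $G_c$ and the same $s,u,v$. So distinct designs give distinct maximal profiles, and Lemma 5.1 and (5.3) finish the proof. □

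*Remark.* The quadratic threshold for $n$ in Theorem 5.4 has the right order. Choose $r$ with $k_r\le\nu\le k_{r+1}$. By Lemma 5.2, an efficient vector of cuts is determined by $r$ and two integer partitions of numbers at most $n$. The classical estimate for the number of integer partitions gives $M\le p\,e^{O(\sqrt n)}$. This is $2^{o(p)}$ when $n=o(p^2)$.
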